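# The capacity region for broadcasting quantum state families of constant rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender holds $n$ copies of an unknown quantum state from a known family and serves $k$ receivers. Receiver $i$ should obtain $R_in$ copies, with vanishing trace-norm error on its whole block. Different receivers may be correlated. We determine all achievable rate vectors for every compact family of finite-dimensional states of a common rank. The region is an intersection, over the tangents of the family, of sets defined by single-copy linear matrix inequalities.

For a unitarily invariant family of invertible states with largest condition number $\kappa>1$, the region has a closed form, and the best common rate is $\frac1k+(1-\frac1k)\frac1\kappa$. For every compact family of constant rank, the best common rate tends to the measure-and-prepare rate as $k\to\infty$. Nevertheless, for all $k\geq 2$ and $\varepsilon\in(0,1)$, some curve of states in dimension $O(\varepsilon^{-2})$ can be broadcast to $k$ receivers at rate $1-\varepsilon$ each, while its measure-and-prepare rate is at most $\varepsilon$.

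## 1 Introduction

Matsumoto [1] determined the asymptotic error of $(n,rn)$-cloning for smooth families of probability distributions. The error depends only on $r$ and on the number of parameters, and it is positive for every $r>1$. He proposed to study quantum states in the same linear-rate regime.

For one receiver, the largest rate with vanishing error is $1$ for classical and quantum smooth families alike. The two theories separate when there are several receivers. A classical sample can be handed to all of them. Noncommuting states cannot be broadcast exactly [2], but $n$ copies can always be divided into $k$ lots. We ask which rates between these two extremes are possible.

Let $\mathcal S$ be a compact set of density matrices, all of the same rank. No smoothness or symmetry is assumed. Let $\mathcal C_k(\mathcal S)$ be the set of rate vectors at which $\mathcal S$ can be broadcast with uniformly vanishing error. Our main result is

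$$
\mathcal C_k(\mathcal S)=\bigcap_{(\rho,T)}\mathcal C_k(\rho,T).\tag{1}
$$

Here $(\rho,T)$ runs over the tangents of $\mathcal S$, and for a smooth family it suffices to take its points with their tangent spaces. The set $\mathcal C_k(\rho,T)$ is defined by a linear matrix inequality for observables of one copy.

The formula has several explicit consequences. If $\mathcal S$ is unitarily invariant and of full rank, with largest condition number $\kappa>1$, then $(R_1,R_2)\in[0,1]^2$ is achievable exactly when

$$
(1-R_1)(1-R_2)\ge\Big(\frac{\kappa-1}{\kappa+1}\Big)^2R_1R_2.\tag{2}
$$

For qubits, the fraction is the largest Bloch radius. We also give the region for every $k$. Its best common rate is

$$
\frac1k+\Big(1-\frac1k\Big)\frac1\kappa.\tag{3}
$$

For general $\mathcal S$, we decide when the region is the cube, when it is the simplex, and how much can be given away while one receiver keeps rate $1$. The common rate decreases to the measure-and-prepare rate as $k\to\infty$. For a smooth curve, this limit is the infimum of the ratio of the SLD to the RLD Fisher information. For no fixed $k$, however, does a common rate near $1$ force a dimension-independent lower bound on the measure-and-prepare rate.

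Earlier work on approximate broadcasting gives one-shot bounds and semidefinite programs [3, 4], and no-go theorems for asymmetry [5]. Superbroadcasting [6] tests one output copy at a time, whereas we test blocks of linear size. In the linear-rate regime, Fei and Wang [7] study the joint fidelity of mixed-state cloning. Conversion rates for one receiver are known for qubits [8, 9], and Yamaguchi and Tajima [10] determine them for orbits of compact Lie groups. To our knowledge, the region for several receivers was not known, even for qubits.

Some of our formulas have precursors. Formula (3) corresponds to the noise formula for broadcasting one displaced thermal mode [11]. The RLD information appears as a preparation cost in [12]. For a fixed input dimension, broadcasting to many receivers is known to approach measurement and preparation [13].

The direct part follows the scheme of [1]: estimate roughly, pass to a Gaussian model, act there, and return. We replace local asymptotic normality for mixed states [14, 10] by random purification [15], which has been applied to cloning before (see [16]). This allows degenerate spectra and moving base points at little cost. The converse extracts a linear map from an arbitrary channel by a noncommutative form of Hájek's projection.

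Section 2 studies the local region and realizes it by Gaussian channels. Section 3 proves (1) and its consequences. Section 4 lists what remains open. One elementary computation is left to the appendix.

## 2 Gaussian shift family

### 2.1 The local rate region

Fix a state $\rho$ on $\mathbb C^d$, with rank $s$ and support projection $P$. Put

$$
\mathcal A=\{A\in M_d(\mathbb C):\operatorname{Tr}\rho A=0,\ P^\perp AP^\perp=0\},\qquad \langle A,B\rangle_\rho=\operatorname{Tr}\rho A^*B.
$$

In an eigenbasis of $\rho$, the associated seminorm is

$$
\|A\|_\rho^2=\sum_{a,b}\lambda_b|A_{ab}|^2.\tag{4}
$$

Let $\mathcal X$ be the Hermitian part of $\mathcal A$. On $\mathcal X$, the form $(X,Y)=\operatorname{Re}\langle X,Y\rangle_\rho$ is an inner product. A linear map on $\mathcal A$ is *real* if it preserves $\mathcal X$. A sesquilinear form $C$ is *real* if it is real on $\mathcal X\times\mathcal X$, or equivalently if $C(A^*,B^*)=\overline{C(A,B)}$.

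A *direction* is a traceless Hermitian $\delta$ with $P^\perp\delta P^\perp=0$. It is determined by the functional $\operatorname{Tr}\delta X$ on $\mathcal X$, as one sees by taking $X=\delta-(\operatorname{Tr}\rho\delta)P$. It *moves the support* if $\delta\ne P\delta P$. The SLD and RLD Fisher informations are

$$
J_S(\delta)=\sup_{X\in\mathcal X,\ \|X\|_\rho\le1}|\operatorname{Tr}\delta X|^2,\qquad
J_R(\delta)=\sup_{A\in\mathcal A,\ \|A\|_\rho\le1}|\operatorname{Tr}\delta A|^2\in[0,\infty].
$$

We use $J_R$ also for complex combinations of directions, and we set $0\cdot\infty=0$.

Let $T$ be a real linear space of directions. Define $\mathcal C_k(\rho,T)$ as the set of $R\in[0,\infty)^k$ for which there are real maps $K_i$ and real forms $C_{ij}$ $(i\ne j)$, with $C_{ji}(B,A)=\overline{C_{ij}(A,B)}$, such that

$$
\operatorname{Tr}\delta K_iA=\sqrt{R_i}\,\operatorname{Tr}\delta A\qquad(\delta\in T,\ A\in\mathcal A),\tag{5}
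$$

$$
\Big\|\sum_iK_iA_i\Big\|_\rho^2\le\sum_i\|A_i\|_\rho^2+\sum_{i\ne j}C_{ij}(A_i,A_j)\qquad(A_1,\dots,A_k\in\mathcal A).\tag{6}
$$

By a Schur complement, this is a linear matrix inequality in $K_i$, $C_{ij}$ and $\sqrt{R_i}$. The forms $C_{ij}$ describe correlations between receivers. They are real because observables of different receivers commute.

We record some immediate properties. By (6), each $K_i$ is a contraction for $\|\cdot\|_\rho$, and $2|C_{ij}(X,Y)|\le\|X\|_\rho^2+\|Y\|_\rho^2$ on $\mathcal X$. Thus the solutions of (6) form a compact convex set. Rates can be lowered, by passing to $t_iK_i$ and $t_it_jC_{ij}$ with $0\le t_i\le1$. The choice $K_i=\sqrt{R_i}\,\mathrm{id}$, $C_{ij}=0$ shows that the region contains the simplex $\sum_iR_i\le1$. If $T\ne0$, then (5) and contractivity give $R_iJ_S(\delta)\le J_S(\delta)$, so the region lies in the cube $[0,1]^k$.

### 2.2 Equal rates

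Let $r_k=r_k(\rho,T)$ be the supremum of the $r$ with $(r,\dots,r)\in\mathcal C_k(\rho,T)$. Say that a real map $K$ *has rate* $r$ if it satisfies (5) with $R_i=r$. Let $r_\infty=r_\infty(\rho,T)$ be the supremum of the rates of maps $K$ for which some real Hermitian form $N$ satisfies

$$
\|KA\|_\rho^2\le N(A,A)\le\|A\|_\rho^2.\tag{7}
$$

These suprema are attained if $T\neq0$, and infinite if $T=0$.

**Lemma 1.** *Let $T\ne0$ and $k\ge2$. Then $r_k$ is the largest rate of a map $K$ for which some real Hermitian form $N$ satisfies*

$$
N(A,A)\le\|A\|_\rho^2,\qquad k\|KA\|_\rho^2\le\|A\|_\rho^2+(k-1)N(A,A).\tag{8}
$$

*The sequence $r_k$ decreases to $r_\infty$, and*

$$
\frac{1+(k-1)r_\infty}{k}\le r_k\le\frac{\kappa+k-1}{k}\,r_\infty,\tag{9}
$$

*where the upper bound assumes that $\rho$ is invertible with condition number at most $\kappa$. If $T=\mathbb R\delta$, then $r_\infty=J_S(\delta)/J_R(\delta)$.*

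**Proof.** By convexity, we may average a solution over permutations of the receivers. Then $K_i=K$ and $C_{ij}=N$. Writing $A_i=A+B_i$ with $\sum_iB_i=0$ splits (6) into the two conditions (8).

Suppose $(K,N)$ satisfies (7) at rate $r$, and put $g=1+(k-1)r$. The map

$$
K'=\frac{\mathrm{id}+(k-1)\sqrt r\,K}{\sqrt{kg}}
$$

has rate $g/k$. By Cauchy–Schwarz, $k\|K'A\|_\rho^2\le\|A\|_\rho^2+(k-1)\|KA\|_\rho^2$. This proves the lower bound in (9), and in particular $r_k\ge r_\infty$.

Setting $A_k=0$ in (6) shows that $r_k$ is nonincreasing. Dividing the second condition of (8) by $k$ and taking a convergent subsequence of optimal pairs gives (7). Hence $r_k\downarrow r_\infty$.

For invertible $\rho$, the real form $H(A,A)=\lambda_{\max}\operatorname{Tr}A^*A$ lies between $\|A\|_\rho^2$ and $\kappa\|A\|_\rho^2$. If $(K,N)$ satisfies (8), then

$$
\sqrt{\frac{k}{\kappa+k-1}}\,K,\qquad\frac{H+(k-1)N}{\kappa+k-1}
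$$

satisfies (7). This is the upper bound.

Finally, let $T=\mathbb R\delta$, and let (7) hold at rate $r$. For $X\in\mathcal X$ we have $N(X,X)\ge\|KX\|_\rho^2\ge r|\operatorname{Tr}\delta X|^2/J_S$. Since $N$ is real, for $A=X+iY$ this gives

$$
\|A\|_\rho^2\ge N(X,X)+N(Y,Y)\ge r|\operatorname{Tr}\delta A|^2/J_S.
$$

So $r\le J_S/J_R$. Conversely, let $L\in\mathcal X$ satisfy $(L,X)=\operatorname{Tr}\delta X$, so that $\|L\|_\rho^2=J_S$. For $r=J_S/J_R$, take $KA=\sqrt r(\operatorname{Tr}\delta A)L/J_S$ and $N(A,A)=\|KA\|_\rho^2$. This form is real, and (7) holds. ∎

### 2.3 Explicit solutions

**Lemma 2.** *If some $\delta\in T$ moves the support, then $\mathcal C_k(\rho,T)$ is the simplex.*

**Proof.** The null space of $\|\cdot\|_\rho$ in $\mathcal A$ is $\mathcal N=PM_dP^\perp$. Each contraction $K_i$ preserves $\mathcal N$. Being real, it also preserves $\mathcal N^*=P^\perp M_dP$.

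Take $A\in\mathcal N$ and $A_i=c_iA$ in (6). The matrix with entries $C_{ij}(A,A)$ and zero diagonal is then positive semidefinite, so it vanishes. By reality, $C_{ij}(B,B)=0$ for every $B\in\mathcal N^*$.

On $\mathcal N^*$, the seminorm is a norm and the functional $\operatorname{Tr}\delta B$ is nonzero. Let $B$ be a unit vector at which its modulus is largest. With $A_i=\sqrt{R_i}B$, conditions (5) and (6) give

$$
\Big(\sum_iR_i\Big)|\operatorname{Tr}\delta B|=\Big|\operatorname{Tr}\delta\sum_iK_iA_i\Big|\le|\operatorname{Tr}\delta B|\Big(\sum_iR_i\Big)^{1/2}.
$$

Hence $\sum_iR_i\le1$. ∎

For $R\in[0,\infty)^k$, let $B_R=gg^{\mathsf T}-\mathbf 1$, where $g_i=\sqrt{R_i}$. For $\kappa\ge1$, let $\mathcal D_k(\kappa)$ be the set of $R$ for which there is a real symmetric $k\times k$ matrix $Z$ with

$$
Z_{ii}=0,\qquad Z\ge B_R,\qquad Z\ge\kappa B_R.\tag{10}
$$

The appendix shows that $\mathcal D_k(\kappa)$ consists of the simplex and of those $R\in[0,1]^k$ outside it for which

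$$
\max_{x\ge0}\Big\{x^2-\sum_i\big(x\sqrt{R_i}-\sqrt{1-R_i}\big)_+^2\Big\}\ge\kappa-1.\tag{11}
$$

It also shows that the region is given by (2) when $k=2$, and that its largest common rate is (3).

**Lemma 3.** *Suppose that no direction in $T$ moves the support, and that all ratios of nonzero eigenvalues of $\rho$ are at most $\kappa$. Then $\mathcal D_k(\kappa)\subset\mathcal C_k(\rho,T)$. Equality holds if $\rho$ is invertible with condition number $\kappa>1$ and $T$ contains $i[H,\rho]$ for every Hermitian $H$.*

**Proof.** Let $\lambda$ be the least nonzero eigenvalue of $\rho$. Given (10), take

$$
K_iA=g_iPAP,\qquad C_{ij}(A,B)=\lambda Z_{ij}\operatorname{Tr}(PAP)^*(PBP).
$$

Condition (5) is clear. By convexity, $\lambda Z\ge\lambda_bB_R$ for every nonzero eigenvalue $\lambda_b$. By (4), this proves (6) entry by entry.

For the reverse inclusion, let $e,f$ be eigenvectors with eigenvalues $\kappa\lambda,\lambda$, and put $A=|f\rangle\langle e|$. The complex span of $T$ contains $A$ and $A^*$. Hence (5) gives $\langle f|K_iA|e\rangle=g_i$. Let $Z_{ij}=C_{ij}(A,A)/\lambda$ and $Z_{ii}=0$. Taking $A_i=c_iA$ in (6) and using (4), we get

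$$
\kappa|g^{\mathsf T}c|^2\le\kappa|c|^2+c^*Zc.
$$

Taking $A_i=(c_iA)^*$ leaves the sum of the cross terms unchanged, by reality. This gives $|g^{\mathsf T}c|^2\le|c|^2+c^*Zc$. Therefore the real part of $Z$ satisfies (10). ∎

Let $\mathcal E$ be the pinching by the spectral projections of $\rho$. On $\mathcal A$, it projects orthogonally onto $\mathcal Z=\{A\in\mathcal A:[A,\rho]=0\}$.

**Lemma 4.** *For $k\ge2$, the vector $(1,R_2,\dots,R_k)$ belongs to $\mathcal C_k(\rho,T)$ if and only if*

$$
R_jJ_R(\delta)\le J_R(\mathcal E\delta)\qquad(j\ge2,\ \delta\in T+iT).\tag{12}
$$

*In particular, $(1,\dots,1)$ belongs to it if and only if every $\delta\in T$ commutes with $\rho$.*

**Proof.** On $\mathcal X$, write $\langle X,Y\rangle_\rho=(X,Y)+i(X,DY)$. Up to normalization, $D$ is Holevo's commutation operator. It is antisymmetric, and its kernel is $\mathcal Z\cap\mathcal X$.

Assume (5) and (6) with $R_1=1$. Since $K_1$ is a contraction of $\mathcal X$, it has the same fixed space $\mathcal F$ as its transpose. For $\delta\in T$, define $L$ by $(L,X)=\operatorname{Tr}\delta X$. By (5), $L\in\mathcal F$.

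The difference between the two sides of (6) is a positive semidefinite form. It vanishes at $(X,0,\dots,0)$ for $X\in\mathcal F$, so this vector lies in its kernel. For $Y\in\mathcal X$ and $j\ge2$, it follows that

$$
\langle Y,X\rangle_\rho=\langle K_1Y,X\rangle_\rho,\qquad\langle K_jY,X\rangle_\rho=C_{j1}(Y,X)\in\mathbb R.
$$

Taking imaginary parts gives $D\mathcal F\subset\mathcal F$ and $K_j\mathcal X\perp D\mathcal F$. By antisymmetry, $\mathcal F=(\mathcal F\cap\ker D)\oplus D\mathcal F$. Hence $L-\mathcal EL\in D\mathcal F$, and

$$
\sqrt{R_j}\operatorname{Tr}\delta Y=(L,K_jY)=(\mathcal EL,K_jY)=\operatorname{Tr}(\mathcal E\delta)K_jY.
$$

The identity between the outer terms extends to complex $\delta$ and $Y$. Since $K_j$ is a contraction, (12) follows.

Conversely, assume (12). Take $K_1=\mathrm{id}$, and take $K_j=0$ when $R_j=0$. If $R_j>0$ for some $j\geq 2$, then $\mathcal E$ is injective on $T+iT$. Let $K_jA$ be the element of least norm in $\mathcal Z$ that satisfies (5). This defines a real linear map, because the norm on $\mathcal Z$ is invariant under adjoints. By duality and (12),

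$$
\|K_jA\|_\rho^2=\sup_{0\ne\delta\in T+iT}\frac{R_j|\operatorname{Tr}\delta A|^2}{J_R(\mathcal E\delta)}\le\|A\|_\rho^2.
$$

For $i\ne j$, the form $C_{ij}(A,B)=\langle K_iA,K_jB\rangle_\rho$ is real, since at least one of $K_iA$, $K_jB$ commutes with $\rho$. With this choice, (6) follows from contractivity.

The last assertion follows from $J_R(\delta)=J_R(\mathcal E\delta)+J_R(\delta-\mathcal E\delta)$. ∎

The next example rests on a simple observation. Dividing a displaced thermal mode into $k$ beams gives each receiver a weaker and colder mode. A suitable ladder of modes is therefore reproduced for every receiver, shifted by one step. A similar shift underlies embezzlement [17].

**Lemma 5.** *Let $k\ge2$ and $0<\varepsilon<1$. In dimension $\lceil8/\varepsilon^2\rceil+2$, there are an invertible $\rho$ and a nonzero direction $\delta=i[H,\rho]$ with*

$$
r_k(\rho,\mathbb R\delta)\ge1-\varepsilon,\qquad r_\infty(\rho,\mathbb R\delta)\le\varepsilon.
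$$

**Proof.** Put $M=2/\varepsilon$ and $L=\lceil8/\varepsilon^2\rceil$. Let $p_0=m_0=M$. For $1\le l\le L$, let $p_l=k^{-l}$ and $m_l=\sqrt{p_l}$. Give $\rho$ the eigenvectors $e,f_0,\dots,f_L$, with eigenvalues $\lambda$ and $\lambda p_l/(p_l+1)$, where $\lambda$ normalizes the trace. Set

$$
a_l=\sqrt{(p_l+1)/\lambda}\;|e\rangle\langle f_l|.
$$

Let $\delta$ be the real combination of the $a_l+a_l^*$ with $\operatorname{Tr}\delta a_l=m_l$. It only connects distinct eigenvalues, so it has the form $i[H,\rho]$.

For $A\in\mathcal A$, let $x_l,y_l$ be the coefficients of $a_l,a_l^*$ in $A$. Then

$$
\operatorname{Tr}\delta A=\sum_lm_l(x_l+y_l),\qquad\|A\|_\rho^2\ge\sum_lq_l,\qquad q_l:=p_l|x_l|^2+(p_l+1)|y_l|^2,
$$

with equality if $A$ has no other entries. Hence $J_R\ge L$, and

$$
J_S=\sum_l\frac{4m_l^2}{2p_l+1}\le2M+4\le\frac8\varepsilon.
$$

Lemma 1 gives $r_\infty\le\varepsilon$.

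Put $h=m_0(x_0+y_0)+m_1(x_1+y_1)$ and $X_0=(a_0+a_0^*)/(2M)$. Then

$$
\operatorname{Tr}\delta X_0=1,\qquad\|X_0\|_\rho^2=\frac{2M+1}{4M^2},\qquad|h|^2\le(2M+2)(q_0+q_1).
$$

With $r=4M^2/((2M+1)(2M+2))\ge1-\varepsilon$, define

$$
KA=\sqrt r\Big(hX_0+k^{-1/2}\sum_{l\ge2}(x_la_{l-1}+y_la_{l-1}^*)\Big),
$$

$$
N(A,A)=r\|X_0\|_\rho^2|h|^2+\sum_{l\ge2}p_l(|x_l|^2+|y_l|^2).
$$

Both are real, and $K$ has rate $r$. The first term of $N$ is at most $q_0+q_1$, so $N(A,A)\le\|A\|_\rho^2$. Also,

$$
k\|KA\|_\rho^2=kr\|X_0\|_\rho^2|h|^2+r\sum_{l\ge2}\big(kp_l|x_l|^2+(kp_l+1)|y_l|^2\big)\le\sum_lq_l+(k-1)N(A,A).
$$

Thus (8) holds. ∎

### 2.4 Realization by a Gaussian channel

Fix a purification $\psi\in\mathbb C^d\otimes\mathbb C^s$ of $\rho$, and put $W=\psi^\perp$. For $z\in W$, define the direction

$$
\Delta(z)=\operatorname{Tr}_{\mathbb C^s}\big(|z\rangle\langle\psi|+|\psi\rangle\langle z|\big).
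$$

Identify $X\in\mathcal X$ with $(X\otimes\mathbf 1)\psi\in W$. The inner product of $W$ then restricts to $\langle\cdot,\cdot\rangle_\rho$, and

$$
\operatorname{Tr}\Delta(z)X=2\operatorname{Re}\langle X,z\rangle.\tag{13}
$$

Let $e(z)$ be the coherent state of amplitude $z$ on the symmetric Fock space $\mathfrak F(W)$. Its characteristic function is $u\mapsto\exp(2i\operatorname{Re}\langle u,z\rangle-\|u\|^2/2)$.

We use the following standard facts [18, 19]. Inequalities between real-bilinear forms refer to their sesquilinear extensions to the complexified space. Let $K:W^k\to W$ be real-linear, and let $V$ be a real symmetric form on $W^k$ such that

$$
V+i\operatorname{Im}\langle\cdot,\cdot\rangle\ge\langle K\cdot,K\cdot\rangle.\tag{14}
$$

Then there is a channel from $\mathfrak F(W)$ to $\mathfrak F(W)^{\otimes k}$ that sends each $e(z)$ to the state with characteristic function

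$$
u\mapsto\exp\big(2i\operatorname{Re}\langle Ku,z\rangle-V(u,u)/2\big).\tag{15}
$$

This channel is measure-and-prepare if some real symmetric form lies between the two sides of (14).

**Lemma 6.** *Let $R\in\mathcal C_k(\rho,T)$ and $0<\tau<1$. There is a channel from $\mathfrak F(W)$ to $\mathfrak F(W)^{\otimes k}$ with the following property. Whenever $\Delta(z)\in T$, its $i$-th marginal on the input $e(z)$ is a mixture of states $e(w)$, all of which satisfy*

$$
\Delta(w)=\tau\sqrt{R_i}\,\Delta(z).\tag{16}
$$

*If $k=1$ and $R_1\le r_\infty(\rho,T)$, the channel can be taken measure-and-prepare.*

**Proof.** Let $\Pi$ be the projection of $W$ onto $\mathcal X$ that is orthogonal for $\operatorname{Re}\langle\cdot,\cdot\rangle$, and let it act componentwise on $W^k$. With $b=2\tau^2/(1-\tau^2)$, set $Ku=\tau\sum_iK_i\Pi u_i$ and

$$
V(u,u)=\|u\|^2+b\|\Pi^\perp u\|^2+\tau^2\sum_{i\ne j}C_{ij}(\Pi u_i,\Pi u_j).
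$$

Let $G$ and $G_0$ be the quadratic forms on the complexification of $W^k$ that extend $\langle\cdot,\cdot\rangle$ and its real part. Both $G$ and its conjugate are nonnegative, so $G\le2G_0$. Cauchy–Schwarz, applied to $\Pi u=u-\Pi^\perp u$, gives

$$
\tau^2G(\Pi u)\le G(u)+\frac{\tau^2}{1-\tau^2}G(\Pi^\perp u)\le G(u)+bG_0(\Pi^\perp u).\tag{17}
$$

The complexification of $\mathcal X$ is $\mathcal A$. So (17), together with (6) for $A_i=\Pi u_i$, proves (14).

By (15), the $i$-th marginal is the average of $e(w_0+\xi)$. Here $\xi$ is a centered Gaussian vector in the range of $\Pi^\perp$, and $w_0$ is defined by $\operatorname{Re}\langle u,w_0\rangle=\tau\operatorname{Re}\langle K_i\Pi u,z\rangle$. By (13),

$$
\operatorname{Tr}\Delta(w_0+\xi)X=\tau\operatorname{Tr}\Delta(z)K_iX\qquad(X\in\mathcal X).
$$

Now (5) gives (16).

For the last assertion, choose $K_1$ and $N$ as in (7). By (17), the real form $\tau^2N(\Pi\cdot,\Pi\cdot)$ lies between the two sides of (14). ∎

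## 3 Families of constant rank

### 3.1 Settings and description of results

Throughout this section, $\mathcal S$ is a nonempty compact set of states of rank $s$ on $\mathbb C^d$. For a channel $\Lambda$ from $n$ copies of $\mathbb C^d$ to blocks of $n_1,\dots,n_k$ copies, let $\Lambda_i$ be its $i$-th marginal. Its *error* is

$$
\sup_{\sigma\in\mathcal S}\max_i\big\|\Lambda_i(\sigma^{\otimes n})-\sigma^{\otimes n_i}\big\|_1.
$$

The *capacity region* $\mathcal C_k(\mathcal S)$ consists of those $R$ for which there are channels, one for each $n$, with $n_i/n\to R_i$ and error tending to $0$. A diagonal argument shows that it is closed.

A pair $(\rho,T)$ is a *tangent* of $\mathcal S$ if there are states $\rho_\nu,\sigma_{\nu,1},\dots,\sigma_{\nu,p}\in\mathcal S$ and positive numbers $t_\nu\to0$ with

$$
\rho_\nu\to\rho,\qquad\frac{\sigma_{\nu,l}-\rho_\nu}{t_\nu}\to\delta_l,\qquad T=\operatorname{span}_{\mathbb R}\{\delta_1,\dots,\delta_p\}.\tag{18}
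$$

There is a tangent with $T\ne0$ exactly when $\mathcal S$ is infinite.

We call $\mathcal S=\{\rho_\theta\}_{\theta\in\Theta}$ *smooth* if $\Theta\subset\mathbb R^m$ is compact and equal to the closure of its interior, and $\theta\mapsto\rho_\theta$ is an injective $C^1$ immersion near $\Theta$. In that case each pair $(\rho_\theta,\operatorname{span}\{\partial_l\rho_\theta\})$ is a tangent, and every tangent is contained in one of these.

Theorems 8 and 9 below prove the two inclusions in (1), and Theorem 10 collects the consequences. Receivers of rate $0$ can be omitted on both sides of (1), so the proofs assume that all $R_i>0$.

### 3.2 Purification and local asymptotic normality

We need three tools.

First, suppose that the nonzero eigenvalues of two states $\rho,\sigma$ are at least $\lambda$. Then

$$
\|\sqrt\rho-\sqrt\sigma\|_2\le\lambda^{-1/2}\|\rho-\sigma\|_2,\qquad
\|\rho^{\otimes n}-\sigma^{\otimes n}\|_1\le2\sqrt{n/\lambda}\,\|\rho-\sigma\|_2.\tag{19}
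$$

For the first bound, expand both norms in the two eigenbases and use $|\sqrt x-\sqrt y|\le|x-y|/\sqrt\lambda$ on $\{0\}\cup[\lambda,1]$. For the second, regard $\sqrt\rho$ and $\sqrt\sigma$ as purifications, with overlap $c\geq0$, and use $1-c^{2n}\le2n(1-c)$. By compactness and constancy of the rank, one $\lambda$ serves for all of $\mathcal S$. In (18), the compression of $\sigma_{\nu,l}$ to $\ker\rho_\nu$ is therefore $O(t_\nu^2)$. So the $\delta_l$ are directions at $\rho$.

Second, we use the random purification channel [15]. For all $d,s,n$, there is a channel that acts on every state $\sigma$ of rank at most $s$ by

$$
\sigma^{\otimes n}\longmapsto\int_{U(s)}\big((\mathbf 1\otimes U)|\varphi\rangle\langle\varphi|(\mathbf 1\otimes U)^*\big)^{\otimes n}\,dU,\tag{20}
$$

where $\varphi\in\mathbb C^d\otimes\mathbb C^s$ is any purification of $\sigma$.

Third, we use local asymptotic normality for pure states, which is elementary. For $z\in W=\psi^\perp$, put

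$$
\psi_{z,n}=\frac{\psi+z/\sqrt n}{\sqrt{1+\|z\|^2/n}}.
$$

The $n$-th symmetric power of $\mathbb C\psi\oplus W$ is canonically the subspace of $\mathfrak F(W)$ with at most $n$ particles. The $m$-particle components of $\psi_{z,n}^{\otimes n}$ and of $e(z)$ are nonnegative multiples of $z^{\otimes m}$. Their squared norms are binomial and Poisson probabilities, respectively. The Poisson limit theorem thus gives

$$
\|\psi_{z,n}^{\otimes n}-e(z)\|\to0,\quad\text{uniformly for bounded }z.\tag{21}
$$

Extend this embedding and its inverse to channels, by preparing a fixed state on the respective orthogonal complements. We call these channels the *encoder* and the *decoder*.

### 3.3 Asymptotic broadcaster using the Gaussian channel

Let $\mathcal P\subset\mathbb C^d\otimes\mathbb C^s$ be the compact set of all purifications of members of $\mathcal S$. Write $\sigma_\varphi$ for the reduced state of $\varphi$.

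**Lemma 7.** *Suppose that $R\in\mathcal C_k(\rho,T)$ for every tangent of $\mathcal S$. Fix $a>0$ and $0<\tau<1$, and put $n_i=\lfloor\tau^2R_in\rfloor$. Then*

$$
\sup_{\psi'\in\mathcal P}\ \inf_\Lambda\ \sup_{\substack{\varphi\in\mathcal P\\ \|\varphi-\psi'\|\le a/\sqrt n}}\ \max_i\big\|\Lambda_i(|\varphi\rangle\langle\varphi|^{\otimes n})-\sigma_\varphi^{\otimes n_i}\big\|_1\longrightarrow0.
$$

**Proof.** Otherwise there are sample sizes $n=n(\nu)\to\infty$ and centers $\psi_\nu\to\psi$ along which the infimum stays bounded away from $0$. Let $\rho_\nu$ and $\rho$ be the reduced states. Choose unitaries $U_\nu\to\mathbf 1$ of $\mathbb C^d\otimes\mathbb C^s$ with $U_\nu\psi=\psi_\nu$. Uniformly for bounded $z\in W$, the reduced state of $U_\nu\psi_{z,n}$ is

$$
\rho_\nu+\Delta(z)/\sqrt n+o(n^{-1/2}).\tag{22}
$$

For large $\nu$, each $\varphi$ in the inner supremum equals $U_\nu\psi_{z,n}$ up to a phase, with $\|z\|\le2a$. Let $Z_\nu$ be the compact set of these $z$. Along a subsequence, $Z_\nu$ converges in the Hausdorff metric to a set $Z$. Put $T=\operatorname{span}\Delta(Z)$. By (22), the pair $(\rho,T)$ is a tangent, with $t_\nu=n^{-1/2}$.

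Consider the following channel. Apply $U_\nu^*$ to each copy, encode, and apply the channel of Lemma 6 for $(\rho,T)$. Then decode the $i$-th output into $n_i$ copies, apply $U_\nu$ to each, and discard the factors $\mathbb C^s$.

Take any $z_\nu\in Z_\nu$, with corresponding vectors $\varphi_\nu$. Passing to a subsequence, we may assume $z_\nu\to z\in Z$. By (21), the encoded state tends to $e(z)$. By Lemma 6 and (21), the $i$-th output is within $o(1)$ in trace norm of

$$
\int\sigma_{\nu,w}^{\otimes n_i}\,d\mu_i(w).
$$

Here $\sigma_{\nu,w}$ is the reduced state of $U_\nu\psi_{w,n_i}$, and $\mu_i$ is a fixed probability measure on which (16) holds.

For each such $w$, equations (16) and (22) give $\sigma_{\nu,w}-\sigma_{\varphi_\nu}=o(n^{-1/2})$. Both states have rank at most $s$ and tend to $\rho$. Their nonzero eigenvalues are therefore eventually bounded below, and (19) shows that their $n_i$-th tensor powers differ by $o(1)$. By dominated convergence, the error at $\varphi_\nu$ tends to $0$. Since the $z_\nu$ were arbitrary, this is a contradiction. ∎

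**Theorem 8.** *Let $\mathcal S$ be compact and of constant rank. If $R\in\mathcal C_k(\rho,T)$ for every tangent, then $R\in\mathcal C_k(\mathcal S)$. If $k=1$ and $R_1\le r_\infty(\rho,T)$ for every tangent, then measure-and-prepare channels suffice.*

**Proof.** Fix $\eta,\tau\in(0,1)$ and $a>0$. Proceed as follows.

**(I)** Apply (20). By convexity, it remains to treat the input $\varphi^{\otimes n}$, uniformly in $\varphi\in\mathcal P$.

**(II)** Measure $\lceil\eta n\rceil$ copies with a fixed informationally complete measurement. Linear inversion estimates $|\varphi\rangle\langle\varphi|$ with mean squared Hilbert–Schmidt error $O(1/(\eta n))$. From a finite $n^{-1/2}$-net of $\mathcal P$, choose the $\psi'$ whose projector is closest to the estimate.

**(III)** On the remaining $n'=n-\lceil\eta n\rceil$ copies, apply a channel that is within $1/n$ of optimal in Lemma 7, with center $\psi'$.

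By Markov's inequality, $\varphi$ lies within $a/\sqrt{n'}$ of $\psi'$, up to a phase, except with probability at most $C/(\eta a^2)$. The constant $C$ depends only on $d$ and $s$. By Lemma 7, the upper limit of the error is at most $2C/(\eta a^2)$.

The block sizes do not depend on $a$, which is arbitrary. Hence $(1-\eta)\tau^2R$ is achievable. A diagonal argument with $\eta\downarrow0$ and $\tau\uparrow1$ gives $R$.

Under the second hypothesis, use the last assertion of Lemma 6. Lemma 7 then holds, with the same proof, for the infimum over measure-and-prepare channels. The whole procedure is then measure-and-prepare. ∎

### 3.4 Optimality

**Theorem 9.** *Let $\mathcal S$ be compact and of constant rank. If $R\in\mathcal C_k(\mathcal S)$, then $R\in\mathcal C_k(\rho,T)$ for every tangent.*

**Proof.** Take a tangent as in (18), and fix $0<\varepsilon<1$. Let $\Lambda$ be the given broadcaster at sample size $n=\lceil\varepsilon^2/t_\nu^2\rceil$, and let $e_\nu\to0$ be its error. Note that $\sqrt n\,t_\nu\to\varepsilon$. Below, $C$ denotes constants independent of $\varepsilon$ and $\nu$, and all bounds are for large $\nu$.

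*Output observables.* Fix a basis $\{X_\alpha\}$ of the space $\mathcal X$ at $\rho$. On block $i$, consider

$$
\widetilde F_{i\alpha}=\frac1{\sqrt{n_i}}\sum_{u=1}^{n_i}\big(X_\alpha-\operatorname{Tr}\rho_\nu X_\alpha\big)^{(u)}.
$$

Under $\rho_\nu^{\otimes n_i}$ and $\sigma_{\nu,l}^{\otimes n_i}$, this is a normalized sum of bounded independent variables, with bounded mean. So its fourth moment is at most $C$.

Choose $h_\nu\to\infty$ with $h_\nu^4e_\nu\to0$. Let $F_{i\alpha}$ be $\widetilde F_{i\alpha}$ with its spectrum clipped to $[-h_\nu,h_\nu]$. Under the same product states, the mean square of $\widetilde F_{i\alpha}-F_{i\alpha}$ is at most $C/h_\nu^2$.

Put $\omega=\Lambda(\rho_\nu^{\otimes n})$ and $\omega_l=\Lambda(\sigma_{\nu,l}^{\otimes n})$. Their marginals are within $e_\nu$ of those product states. Therefore the fourth moments of $F_{i\alpha}$ under $\omega$ and $\omega_l$ are at most $C$, and

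$$
\operatorname{Tr}\omega F_{i\alpha}F_{i\beta}\to\langle X_\alpha,X_\beta\rangle_\rho,\qquad
\operatorname{Tr}(\omega_l-\omega)F_{i\alpha}\to\varepsilon\sqrt{R_i}\operatorname{Tr}\delta_lX_\alpha.\tag{23}
$$

For $i\ne j$, the operators $F_{i\alpha}$ and $F_{j\beta}$ commute. The bounded numbers $\operatorname{Tr}\omega F_{i\alpha}F_{j\beta}$ are thus real. Along a subsequence, their limits define real forms $C_{ij}^\varepsilon$.

*Projection to one copy.* For an operator $Y$ on $n$ copies, let $Y^{[u]}$ be its partial expectation in the state $\rho_\nu$ over all copies except the $u$-th. Define

$$
\pi(Y)=\frac1{\sqrt n}\sum_{u=1}^n\big(Y^{[u]}-\operatorname{Tr}\rho_\nu^{\otimes n}Y\big).
$$

If $\operatorname{Tr}\rho_\nu B=0$ and $B_n=n^{-1/2}\sum_uB^{(u)}$, then

$$
\langle B,\pi(Y)\rangle_{\rho_\nu}=\langle B_n,Y\rangle_{\rho_\nu^{\otimes n}},\qquad\|B_n\|_{\rho_\nu^{\otimes n}}=\|B\|_{\rho_\nu}.
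$$

Taking $B=\pi(Y)$ shows that $\pi$ is a contraction. Combined with the Schwarz inequality for the unital completely positive map $\Lambda^*$, this gives, for every output operator $F$,

$$
\|\pi(\Lambda^*F)\|_{\rho_\nu}^2\le\operatorname{Tr}\omega F^*F.\tag{24}
$$

Let $y_{i\alpha}$ be $\pi(\Lambda^*F_{i\alpha})$ with its diagonal block on $\ker\rho_\nu$ deleted. The deletion does not change its product with $\sqrt{\rho_\nu}$. The matrices $y_{i\alpha}$ are Hermitian, so they are bounded by (24) and (4). Along a further subsequence, they converge to elements $K_i^\varepsilon X_\alpha$ of $\mathcal X$. This defines real maps $K_i^\varepsilon$.

Apply (24) to complex combinations of the $F_{i\alpha}$ and pass to the limit. This shows that $(K^\varepsilon,C^\varepsilon)$ satisfies (6).

*The mean.* Fix $i,\alpha,l$, and abbreviate $F=F_{i\alpha}$, $Y=\Lambda^*F$ and $y=y_{i\alpha}$. Regard $\psi=\sqrt{\rho_\nu}$ and $\varphi=\sqrt{\sigma_{\nu,l}}$ as unit vectors in Hilbert–Schmidt space, with observables acting on the left. Write $\varphi=c\psi+z$, where $c\ge0$ and $z\perp\psi$. By (19), $\sqrt n\|z\|\le C\varepsilon$.

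Put $\Psi=\psi^{\otimes n}$, $\Phi=\varphi^{\otimes n}$ and $\Xi=\Phi-\Psi$. Let $\Xi_1$ be the sum of the $n$ tensors with one factor $z$ and all other factors $\psi$. In the expansion of $\Phi$, the terms with at least two factors $z$ have total squared norm at most $\binom n2\|z\|^4$. Also, $1-c^n\le n\|z\|^2$. Hence

$$
\|\Xi\|\le C\varepsilon,\qquad\|\Xi-\Xi_1\|\le C\varepsilon^2.
$$

We have

$$
\operatorname{Tr}(\omega_l-\omega)F=2\operatorname{Re}\langle\Xi,Y\Psi\rangle+\langle\Xi,Y\Xi\rangle.\tag{25}
$$

Let $V$ be a Stinespring isometry of $\Lambda$. Hölder's inequality for the spectral measure of $F$ in the vector $V\Xi$ gives

$$
|\langle\Xi,Y\Xi\rangle|\le\|\Xi\|^{3/2}\|F^2V\Xi\|^{1/2}\le C\varepsilon^{3/2}.
$$

The last step uses the fourth-moment bounds, through $\|F^2V\Xi\|\le\|F^2V\Phi\|+\|F^2V\Psi\|\le C$.

Since $\|Y\Psi\|\le C$, the first term on the right of (25) is within $C\varepsilon^2$ of

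$$
2\operatorname{Re}\langle\Xi_1,Y\Psi\rangle=2\sqrt n\operatorname{Re}\langle z,y\psi\rangle=\sqrt n\operatorname{Tr}(\sigma_{\nu,l}-\rho_\nu)y+o(1).
$$

This tends to $\varepsilon\operatorname{Tr}\delta_lK_i^\varepsilon X_\alpha$. Comparing with (23), we obtain

$$
\big|\operatorname{Tr}\delta_lK_i^\varepsilon X_\alpha-\sqrt{R_i}\operatorname{Tr}\delta_lX_\alpha\big|\le C\sqrt\varepsilon.
$$

The solutions of (6) form a compact set. Any limit point of $(K^\varepsilon,C^\varepsilon)$ as $\varepsilon\downarrow0$ satisfies both (5) and (6). ∎

### 3.5 Consequences

Let $r_k(\mathcal S)$ be the largest common rate for $k$ receivers. Let $r_{\rm mp}(\mathcal S)$ be the largest rate for one receiver when only measure-and-prepare channels are allowed.

**Theorem 10.** *Let $k\ge2$. In (a)–(d), let $\mathcal S$ be an infinite compact family of constant rank.*

*(a) The region $\mathcal C_k(\mathcal S)$ lies between the simplex and the cube. It is the cube if and only if $[\rho,\delta]=0$ for every tangent $(\rho,T)$ and every $\delta\in T$. It is the simplex if and only if some tangent contains a direction that moves the support.*

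*(b) The vector $(1,R_2,\dots,R_k)$ is achievable if and only if (12) holds at every tangent. If all members of $\mathcal S$ have the same spectrum, this forces $R_2=\dots=R_k=0$.*

*(c) If $\mathcal S$ is unitarily invariant and of full rank, with largest condition number $\kappa$, then $\mathcal C_k(\mathcal S)=\mathcal D_k(\kappa)$. Thus (2), (3) and (11) describe the achievable rates.*

*(d) As $k\to\infty$,*

$$
r_k(\mathcal S)\downarrow r_{\rm mp}(\mathcal S)=\inf_{(\rho,T)}r_\infty(\rho,T).
$$

*For a smooth curve, this equals $\inf_\theta J_S(\partial_\theta\rho_\theta)/J_R(\partial_\theta\rho_\theta)$.*

*(e) For every $0<\varepsilon<1$, there is a smooth curve $\mathcal S$ of invertible states with a common spectrum, in dimension $\lceil8/\varepsilon^2\rceil+2$, such that $r_k(\mathcal S)\ge1-\varepsilon$ and $r_{\rm mp}(\mathcal S)\le\varepsilon$.*

**Proof.** We use (1) throughout.

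(a) The inclusions follow from Section 2.1, and the criterion for the cube from Lemma 4. If a tangent moves the support, Lemma 2 applies. Otherwise Lemma 3 gives $\mathcal C_k(\mathcal S)\supset\mathcal D_k(\kappa)$ for some finite $\kappa$. By (3), this set is larger than the simplex.

(b) The criterion is Lemma 4. Tangent directions of a subset of a unitary orbit have the form $i[H,\rho]$, so $\mathcal E$ annihilates them. At least one of them is nonzero, because $\mathcal S$ is infinite.

(c) Lemma 3 gives one inclusion at every tangent. For the other, take a state of condition number $\kappa$ and the tangent space of its unitary orbit. Here $\kappa>1$, because $\mathcal S$ is infinite.

(d) By Lemma 1, $r_k(\mathcal S)=\inf r_k(\rho,T)$ decreases to $\inf r_\infty(\rho,T)$. By Theorem 8, this limit is at most $r_{\rm mp}(\mathcal S)$. A measurement outcome can be sent to any number of receivers, so $r_{\rm mp}(\mathcal S)\le r_k(\mathcal S)$ for every $k$. The formula for curves is the last part of Lemma 1.

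(e) Take a short arc of $t\mapsto e^{itH}\rho e^{-itH}$, with $\rho$ and $H$ from Lemma 5. Each of its nonzero tangents is unitarily equivalent to $(\rho,\mathbb R\delta)$. ∎

## 4 Discussion

Constancy of the rank enters through (19). If an eigenvalue can be of order $1/n$, the local models may have a Poisson part, and we make no claim that (1) holds. The converse still applies to each compact subfamily of constant rank. For example, the set of all states on $\mathbb C^d$, $d\ge2$, contains the pure states, so its region is the simplex.

We have determined where the error vanishes. We have not determined its rate of decay, or its limiting value outside the region. For one receiver and a smooth classical family, that value is the subject of [1].

## Appendix. Proof of (11), (2) and (3)

The diagonal of (10) forces $R_i\le1$. If $\sum_iR_i\le1$, then $B_R\le0$, and $Z=0$ is a solution. Assume from now on that $R\in[0,1]^k$ and $\sum_iR_i>1$.

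The diagonals of the real symmetric matrices $Z$ with $Z\ge B_R$ and $Z\ge\kappa B_R$ form a closed convex set. It is bounded below, and it is stable under increasing any coordinate. By separation, it contains $0$ if and only if

$$
\min_Z\sum_iw_iZ_{ii}\le0\qquad\text{for all }w_1,\dots,w_k>0.
$$

Put $B^w=\operatorname{diag}(w)^{1/2}B_R\operatorname{diag}(w)^{1/2}$. The least trace of a matrix that dominates both $0$ and a symmetric matrix $M$ is $\operatorname{Tr}M_+$. So the minimum above equals

$$
\operatorname{Tr}B^w+(\kappa-1)\operatorname{Tr}(B^w)_+.
$$

The matrix $B^w$ has exactly one positive eigenvalue $t$, and it is determined by $\sum_iw_iR_i/(w_i+t)=1$. Rescale $w$ so that $t=1$, and put $u_i=w_i/(1+w_i)$. The condition becomes

$$
\inf\Big\{\sum_i(1-R_i)\frac{u_i}{1-u_i}:\ u\in(0,1)^k,\ \sum_iR_iu_i=1\Big\}\ge\kappa-1.\tag{26}
$$

By monotonicity, the constraint may be relaxed to $\sum_iR_iu_i\ge1$. The resulting problem is convex and strictly feasible. Lagrange duality with multiplier $x^2$ gives (11), because

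$$
\inf_{0<u<1}\Big\{(1-R)\frac u{1-u}-x^2Ru\Big\}=-\big(x\sqrt R-\sqrt{1-R}\big)_+^2.
$$

For equal rates $r>1/k$, convexity lets us take $u_i=1/(kr)$ in (26). The condition is then $k(1-r)\ge(\kappa-1)(kr-1)$, which gives (3).

For $k=2$, write $R_i=\cos^2\alpha_i$, with $\alpha_i\geq0$ and $\alpha_1+\alpha_2<\pi/2$. The expression in (11) is concave in $x^2$. Differentiation shows that its maximum is at $x=\tan(\alpha_1+\alpha_2)$, with value

$$
\frac{2\sin\alpha_1\sin\alpha_2}{\cos(\alpha_1+\alpha_2)}.
$$

So (11) reads $(\kappa+1)\sin\alpha_1\sin\alpha_2\ge(\kappa-1)\cos\alpha_1\cos\alpha_2$, which is (2). On the simplex, (2) holds automatically.
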